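# An exact condition on unbounded weights in the generalized f-projection method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized f-projection; Shrinking projection method; Error bound; Self-neglecting sequence; Strong convergence

**Abstract.** Zhang, Su and Cheng proved that a shrinking generalized $f$-projection method minimizes $\phi(\cdot,x_0)+2\rho f$ over the common solutions of a monotone inclusion, an equilibrium problem and countably many fixed point problems. Their weight $\rho$ is fixed. We determine how it may be increased during the iteration so as to minimize $f$ itself. Suppose that the space is uniformly smooth and $q$-uniformly convex, the constraint set is bounded, $f$ is convex and Lipschitz, and an error bound of order $\theta$ holds. For nondecreasing weights $\rho_n\to\infty$, the iterates converge strongly to a minimizer of $f$ over the common solutions if
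$$\rho_{n+\lceil\rho_n^{q/\theta}\rceil}/\rho_n\to1 .$$
If the space contains $\ell^q$ isometrically, this condition is exact: whenever it fails, there is such a problem whose iterates do not even converge weakly. Without an error bound, no deterministic method that accesses the monotone operator only through its resolvents always converges to a minimizer, even in $\mathbb R^3$.

**Mathematics Subject Classification:** 47H05; 47H09; 47J25; 90C25

## 1. Introduction

Hybrid and shrinking projection methods [2–4] obtain strong convergence by minimizing a distance-like functional over outer approximations of the solution set. The functional also decides which solution is found.

Let $E$ be a uniformly smooth and uniformly convex real Banach space with duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A mapping $S:C\to C$ is *relatively quasi-nonexpansive* if its fixed point set $F(S)$ is nonempty and $\phi(w,Sx)\le\phi(w,x)$ for $w\in F(S)$, $x\in C$. It is *relatively nonexpansive* if, in addition, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$. The resolvents of a maximal monotone operator $T:E\to2^{E^*}$ are $J_r=(J+rT)^{-1}J$, $r>0$.

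Let $\Theta:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Let $A:C\to E^*$ be continuous and monotone, and let $\chi:C\to\mathbb R$ be convex and lower semicontinuous. The generalized mixed equilibrium problem asks for $u\in C$ with
$$\Theta(u,y)+\chi(y)-\chi(u)+\langle y-u,Au\rangle\ge0\qquad\forall y\in C. \tag{1.1}$$
Its resolvent $K_rx$ is the unique solution after $\frac1r\langle y-u,Ju-Jx\rangle$ is added to the left side. Given relatively quasi-nonexpansive mappings $S_n$, let $\Gamma$ be the set of solutions of (1.1) that lie in $T^{-1}0\cap\bigcap_nF(S_n)$.

Wu and Huang [5] introduced the generalized $f$-projection, which minimizes $\phi(\cdot,x_0)+2\rho f$ for a convex function $f$ and a weight $\rho>0$. Li, Huang and O'Regan [6] used it in fixed point iterations. Ceng et al. [7] gave a shrinking method for finding a point of $\Gamma$. Zhang, Su and Cheng [1] extended that method to the generalized $f$-projection and to uniformly closed families $\{S_n\}$. Their limit is the minimizer of $\phi(\cdot,x_0)+2\rho f$ on $\Gamma$, which in general does not minimize $f$. To remove this bias one must let the weight tend to infinity.

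The outer approximation theory of Combettes [8] also concerns a fixed objective. Varying weights are classical in other methods for hierarchical minimization, where Cabot [9], Solodov [10] and Attouch and Czarnecki [11] obtained sufficient conditions for convergence. To our knowledge, unbounded weights have not been treated for the method of [1].

We find the exact condition for nondecreasing weights, when $C$ is bounded, $f$ is Lipschitz and an error bound of order $\theta$ holds. It is
$$\lim_{n\to\infty}\frac{\rho_{n+\lceil\rho_n^{s}\rceil}}{\rho_n}=1, \tag{$B_s$}$$
with $s=q/\theta$. It is sufficient in $q$-uniformly convex spaces (Theorem 3.1), and necessary in those that contain $\ell^q$ isometrically (Theorem 3.2). In the language of regular variation, it says that $\rho_n^s$ is self-neglecting, or slowly varying in the sense of Beurling [12, Section 2.11].

For $\rho_n=n^\gamma$ the condition reads $\gamma<\theta/q$. It is more than a growth restriction, since it fails for every sequence that doubles in a single step infinitely often, however slowly that sequence grows.

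Theorem 3.4 shows that if the error bound is dropped, then neither adaptive weights nor any other deterministic resolvent method can guarantee convergence. Zhang et al. [13] proved an obstruction to finite-time guarantees for zero-respecting bilevel methods, whereas ours concerns convergence in the limit.

Several ideas in the proofs are borrowed. The recurrence (3.5) is of the kind used in the analysis of bundle methods [14]. Resisting oracles, and the use of a new coordinate for each cut, go back to Nemirovsky and Yudin [15]. Altering a mapping along a sequence of points is a device used in Example 1 of [1].

## 2. Preliminaries and lemmas

For $q\ge2$, the space $E$ is *$q$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. For a nonempty closed convex set $D$, let $\Pi_Dx$ be the minimizer of $\phi(\cdot,x)$ on $D$. Recall that
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2 .$$

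**Lemma 2.1** ([16]). *If $E$ is $q$-uniformly convex, then for every bounded set there is $c>0$ such that $\phi(x,y)\ge c\|x-y\|^q$ for all $x,y$ in that set.*

**Lemma 2.2** ([6]). *Let $D$ be nonempty, closed and convex, let $f:D\to\mathbb R$ be convex and lower semicontinuous, and let $\rho>0$. Then $g=\phi(\cdot,x_0)+2\rho f$ has a unique minimizer $\hat x$ on $D$, and*
$$g(v)\ge g(\hat x)+\phi(v,\hat x)\qquad\forall v\in D .$$

In particular, $\phi(v,\Pi_Dx)\le\phi(v,x)$ for $v\in D$.

Given $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$ and $r_n>0$, define for $x\in C$
$$Z_nx=J^{-1}\big(\alpha_nJx+(1-\alpha_n)JS_nx\big),$$
$$U_nx=K_{r_n}J^{-1}\big(\beta_nJx+(1-\beta_n)JJ_{r_n}Z_nx\big).$$

**Lemma 2.3** ([4]; [1, Section 2 and the proof of Theorem 3.1]). *The set $\Gamma$ is closed and convex. For $w\in\Gamma$ and $x\in C$,*
$$\phi(w,U_nx)\le\beta_n\phi(w,x)+(1-\beta_n)\phi(w,Z_nx)\le\phi(w,x).$$

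**Definition 2.4.** An *error bound of order* $\theta\in(0,1]$ holds if there is $\kappa>0$ such that
$$\operatorname{dist}(x,\Gamma)\le\kappa\big(\|x-Z_nx\|+\|x-U_nx\|\big)^\theta\qquad\forall x\in C,\ n\ge0 .$$

When $Z_n=U_n=S$, this is the usual Hölder regularity of $S$ on $C$; see [17].

**Lemma 2.5.** *Let $0<\rho_1\le\rho_2\le\cdots\to\infty$ satisfy $(B_s)$, and let $0<\eta<1$. For large $n$, let $k(n)$ be the largest index with $\rho_{k(n)}<(1-\eta)\rho_n$. Then $k(n)\to\infty$ and $(n-k(n))/\rho_n^s\to\infty$.*

**Proof.** The first assertion follows from $\rho_n\to\infty$. Fix an integer $M\ge1$. Applying the map $j\mapsto j+\lceil\rho_j^s\rceil$ a total of $M$ times advances $j$ by at least $M\lceil\rho_j^s\rceil$. Hence $\rho_{j+M\lceil\rho_j^s\rceil}/\rho_j\to1$. For large $n$ and $k=k(n)$ we therefore have
$$\rho_{k+1}\le\rho_{k+M\lceil\rho_k^s\rceil}\le\rho_k/(1-\eta)<\rho_n .$$
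Thus $n-k>M\rho_k^s$ and $\rho_k\ge(1-\eta)\rho_{k+1}\ge(1-\eta)^2\rho_n$. Since $M$ is arbitrary, the lemma follows. □

**Lemma 2.6.** *Let $x,x^*\in E$ and $a\in E^*$ satisfy $\langle x-x^*,a\rangle<0$. There are $z\in E$ and $\nu>0$ such that*
$$\phi(v,x)-\phi(v,z)=2\nu\langle v-x^*,a\rangle\qquad\forall v\in E .$$
*Moreover, $\|a\|\,\|x-z\|\ge\langle x^*-x,a\rangle$. In a Hilbert space, $z$ is the reflection of $x$ in the hyperplane $\langle v-x^*,a\rangle=0$.*

**Proof.** The function $\nu\mapsto(\|Jx+\nu a\|^2-\|Jx\|^2)/(2\nu)$ is continuous on $(0,\infty)$. It tends to $\langle x,a\rangle$ at $0$ and to $\infty$ at $\infty$, so it equals $\langle x^*,a\rangle$ for some $\nu$. The point $z=J^{-1}(Jx+\nu a)$ then satisfies the identity. Taking $v=z$ gives $\langle z-x^*,a\rangle\ge0$, which yields the inequality. In a Hilbert space, $\nu=2\langle x^*-x,a\rangle/\|a\|^2$. □

## 3. Main results

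A *problem* consists of data as in Sections 1 and 2, with $C$ bounded and $\Gamma\ne\emptyset$, together with a point $x_0\in C$ and a convex Lipschitz function $f:C\to\mathbb R$. The set $\Sigma$ of minimizers of $f$ on $\Gamma$ is then nonempty, closed and convex.

Given weights $\rho_n>0$, put $C_0=C$ and
$$\begin{cases}
z_n=Z_nx_n,\qquad u_n=U_nx_n,\\
C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\beta_n\phi(v,x_n)+(1-\beta_n)\phi(v,z_n)\le\phi(v,x_n)\},\\
x_{n+1}=\arg\min_{v\in C_{n+1}}\{\phi(v,x_0)+2\rho_{n+1}f(v)\}.
\end{cases} \tag{3.1}$$
For constant weights this is the algorithm of [1], because the terms containing $f$ cancel in the inequalities that define $C_{n+1}$ there. These inequalities are affine in $v$. By Lemma 2.3, each $C_n$ is therefore a closed convex set containing $\Gamma$, and the iteration is well defined.

**Theorem 3.1.** *Let $E$ be uniformly smooth and $q$-uniformly convex, and consider a problem with an error bound of order $\theta$. Let $\rho_n$ be nondecreasing, tend to infinity and satisfy $(B_s)$ with $s=q/\theta$. Then the sequence (3.1) converges strongly to $\Pi_\Sigma x_0$, and*
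$$f(x_n)-\min_\Gamma f=o(1/\rho_n).$$

**Proof.** We may assume that $\min_\Gamma f=0$. For $n\ge1$ put
$$g_n=\phi(\cdot,x_0)+2\rho_nf,\qquad x^*=\Pi_\Sigma x_0,\qquad \mu=\phi(x^*,x_0),$$
$$\mu_n=\min_\Gamma g_n,\qquad \Delta_n=\mu-g_n(x_n).$$
Since $x^*\in C_n$ and $g_n(x^*)=\mu$, Lemma 2.2 gives
$$\phi(x^*,x_n)\le\Delta_n . \tag{3.2}$$
We shall show that $\Delta_n\to0$. Below, $c_1,c_2,\dots$ are positive constants independent of the indices.

First, $\mu_n\to\mu$. Indeed, $\mu_n\le\mu$. If $p_n$ minimizes $g_n$ on $\Gamma$, then $0\le f(p_n)\le\mu/(2\rho_n)$, so all weak cluster points of $\{p_n\}$ belong to $\Sigma$. Weak lower semicontinuity gives
$$\liminf\mu_n\ge\liminf\phi(p_n,x_0)\ge\mu .$$

Second, we find a monotone quantity. Let $R=\sup_C\phi(\cdot,x_0)$ and $B=R-\mu\ge0$, and define
$$W_n=\frac{\Delta_n+B}{\rho_n}=\frac{R-\phi(x_n,x_0)}{\rho_n}-2f(x_n).$$
Using $\rho_{n+1}\ge\rho_n$, and then Lemma 2.2 with $x_{n+1}\in C_n$, we obtain
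$$W_{n+1}\le\frac{R-g_n(x_{n+1})}{\rho_n}\le W_n-\frac{\phi(x_{n+1},x_n)}{\rho_n}. \tag{3.3}$$

Next, we apply the error bound. Since $x_{n+1}\in C_{n+1}$ and $\beta_n<1$, both $\phi(x_{n+1},z_n)$ and $\phi(x_{n+1},u_n)$ are at most $\phi(x_{n+1},x_n)$. The sequences $\{z_n\}$ and $\{u_n\}$ are bounded by Lemma 2.3. Lemma 2.1 and the triangle inequality give
$$\|x_n-z_n\|+\|x_n-u_n\|\le c_1\phi(x_{n+1},x_n)^{1/q}.$$
The function $g_n$ is $c_2\rho_n$-Lipschitz on $C$. Hence
$$\Delta_n-(\mu-\mu_n)=\mu_n-g_n(x_n)\le c_2\rho_n\operatorname{dist}(x_n,\Gamma)\le c_3\rho_n\phi(x_{n+1},x_n)^{1/s}. \tag{3.4}$$

Now suppose that $\Delta_n\ge\gamma>0$ for infinitely many $n$. Put $\eta=\gamma/(2\gamma+2B)$, and let $k(n)$ be as in Lemma 2.5. Take a large $n$ with $\Delta_n\ge\gamma$, and let $k(n)<k<n$. By (3.3),
$$\Delta_k+B=\rho_kW_k\ge(1-\eta)\rho_nW_n\ge(1-\eta)(\gamma+B)=\gamma/2+B .$$
Thus $\Delta_k\ge\gamma/2$. Since $k(n)\to\infty$, we also have $\mu-\mu_k\le\gamma/4$. Consequently,
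$$\Delta_k-(\mu-\mu_k)\ge\Delta_k/2\ge c_4(\Delta_k+B)=c_4\rho_kW_k .$$
Together with (3.3), (3.4) and $\rho_k\le\rho_n$, this gives
$$W_k-W_{k+1}\ge c_5W_k^s/\rho_n . \tag{3.5}$$
The numbers $W_k$ and $W_{k+1}$ are at least $W_n\ge\gamma/\rho_n>0$. Convexity of $w\mapsto w^{1-s}$ yields
$$W_{k+1}^{1-s}-W_k^{1-s}\ge(s-1)W_k^{-s}(W_k-W_{k+1})\ge(s-1)c_5/\rho_n .$$
Summing over $k(n)<k<n$, we get
$$(n-k(n)-1)(s-1)c_5/\rho_n\le W_n^{1-s}\le(\rho_n/\gamma)^{s-1}.$$
So $(n-k(n))/\rho_n^s$ is bounded along a subsequence, contrary to Lemma 2.5. Hence $\Delta_n\to0$.

Finally, (3.2) and Lemma 2.1 give $x_n\to x^*$. It follows that
$$2\rho_nf(x_n)=\mu-\Delta_n-\phi(x_n,x_0)\to0 . \qquad\square$$

We call a problem *simple* if $T,\Theta,A,\chi$ vanish, $\alpha_n=\beta_n=0$, $r_n=1$, and all $S_n$ equal one relatively nonexpansive mapping $S$. In that case $\Gamma=F(S)$, $z_n=u_n=Sx_n$, and
$$C_{n+1}=\{v\in C_n:\phi(v,Sx_n)\le\phi(v,x_n)\}.$$

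**Theorem 3.2.** *Let $E$ be a uniformly smooth and uniformly convex space that contains $\ell^q$ isometrically, where $q\ge2$. Let $0<\theta\le1$. Let $\rho_n$ be nondecreasing, tend to infinity and violate $(B_s)$ with $s=q/\theta$. Then there is a simple problem with an error bound of order $\theta$ for which*

(i) *the sequence (3.1) does not converge weakly;*

(ii) *$f(x_n)-\min_\Gamma f$ is not $o(1/\rho_n)$.*

*If $E$ is a Hilbert space and $\theta=1$, then $S$ can be chosen to be a nonexpansive retraction onto $\Gamma$.*

The proof is given in Example 2.

**Corollary 3.3.** *Let $E$ be $L^p[0,1]$ with $1<p<\infty$, or $\ell^p$ with $2\le p<\infty$, or an infinite-dimensional Hilbert space with $p=2$. Let $0<\theta\le1$ and $s=\max\{p,2\}/\theta$. For nondecreasing weights $\rho_n\to\infty$, the following are equivalent:*

(a) *condition $(B_s)$ holds;*

(b) *$x_n\to\Pi_\Sigma x_0$ for every problem in $E$ with an error bound of order $\theta$;*

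(c) *$\{x_n\}$ converges weakly for every such problem;*

(d) *$f(x_n)-\min_\Gamma f=o(1/\rho_n)$ for every such problem.*

**Proof.** With $q=\max\{p,2\}$, these spaces are uniformly smooth and $q$-uniformly convex, and they contain $\ell^q$ isometrically. In $L^p[0,1]$, such a copy is spanned by disjointly supported functions if $p\ge2$, and by independent standard Gaussian variables if $p\le2$. Now apply Theorems 3.1 and 3.2. □

For the last result, a *deterministic resolvent method* is a procedure that outputs points $x_1,x_2,\dots$. Before each output it makes finitely many queries $(r,a)$ and receives the answers $J_ra$. Its queries and outputs may depend on $T$ only through earlier answers. Algorithm (3.1) is such a method whenever its weights and other parameters are chosen by a deterministic rule from previously computed points.

**Theorem 3.4.** *Let $E=\mathbb R^3$, $C=[-1,1]\times[0,1]^2$ and $f(v)=v_2$. Let $S_n=I$, and let $\Theta,A,\chi$ vanish. For every deterministic resolvent method there is a convex function $\psi:\mathbb R^3\to\mathbb R$ such that, with $T=\partial\psi$, the set $\Gamma$ is nonempty and the outputs do not converge to a point of $\Sigma$.*

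The proof is given in Example 3.

## 4. Examples

The first example has explicit iterates and shows where the exponent comes from. The other two prove Theorems 3.2 and 3.4.

**Example 1.** Let $C$ be the unit ball of $\ell^2$, with coordinates $v_0,v_1,\dots$ and unit vectors $e_i$. Take $x_0=0$ and $f(v)=v_0$. Let $Sv$ consist of a zero followed by the decreasing rearrangement of $|v_0|,|v_1|,\dots$. By the rearrangement inequality, $S$ is a nonexpansive retraction onto
$$\Gamma=\{v\in C:v_0=0,\ v_1\ge v_2\ge\cdots\ge0\}.$$
The corresponding simple problem has an error bound of order one, and $\Pi_\Sigma x_0=0$.

By induction, for $n\ge1$ we have $C_n=\{v\in C:v_0+v_i\ge0\text{ for }1\le i<n\}$ and
$$x_n=\tau_n(-e_0+e_1+\dots+e_{n-1}),\qquad \tau_n=\min\{\rho_n/n,\ 1/\sqrt n\}.$$
Indeed, $\tau_n$ minimizes $n\tau^2-2\rho_n\tau$ subject to $n\tau^2\le1$. Also $\|Sx_n\|=\|x_n\|$ and $Sx_n-x_n=\tau_n(e_0+e_n)$, so the next cut is $v_0+v_n\ge0$.

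Thus $\|x_n\|=\min\{\rho_n/\sqrt n,1\}$. In this example, $x_n\to0$ exactly when $\rho_n=o(\sqrt n)$.

**Example 2.** Assume the hypotheses of Theorem 3.2. The restriction of $\phi$ to a closed subspace depends only on the norm of that subspace. Hence a simple problem in a copy of $\ell^q$ is also a simple problem in $E$, with the same iterates, and we may take $E=\ell^q$.

Write points as $v=(1+h,t,\zeta)$, where $h,t\in\mathbb R$ and $\zeta=(\zeta_i)_{i\ge0}$. Put
$$x^*=(1,0,0),\qquad x_0=0,\qquad f(v)=t+(\|v-x^*\|-1)_+,$$
and let $g_n(v)=\|v\|^2+2\rho_nf(v)$. The function $f$ is convex and Lipschitz on $E$.

Since $(B_s)$ fails, there is $\eta\in(0,1/3]$ such that
$$\rho_{m+\lceil\rho_m^s\rceil}\ge(1+3\eta)\rho_m \tag{4.1}$$
for infinitely many $m$. By continuity of $J$, choose $\delta\in(0,\eta/8]$ such that
$$\|v-x^*\|<\delta\quad\Longrightarrow\quad\|Jv-Jx^*\|<\eta/2 . \tag{4.2}$$

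We first construct the cuts and the iterates, and afterwards a mapping that produces them. Each cut has the form $L_n(v)\ge0$, where $L_n$ is linear in $(h,t,\zeta)$. For $n\ge1$, let $x_n$ minimize $g_n$ on
$$P_n=\{v\in E:L_i(v)\ge0\text{ for }0\le i<n\}.$$
This set is a convex cone with vertex $x^*$.

Set $L_0=h$. Call step $n\ge1$ *closing* if $n=1$ or $\|x_n-x^*\|\ge\delta$. Call any other step *idle* if $x_n=x^*$, and *ordinary* otherwise. The cuts are defined as follows.

- At a closing step $n$, choose $m$ satisfying (4.1) and $\rho_m\ge\max\{4\rho_n,2(n+1)\}$. Then $m>n$. Put
$$\varepsilon=1/\rho_m,\qquad N=\lceil\rho_m^s\rceil,\qquad \lambda=\varepsilon^{1/\theta},\qquad L_n=t+\varepsilon h .$$
These parameters remain in force until the next closing step. Note that $\varepsilon\le1/4$ and $N\lambda^q\le2$.
- At an idle step $k$, put $L_k=0$.
- At an ordinary step $k$, put $L_k=t+\sigma_kh+\zeta_k$, where
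$$b_k=\varepsilon\Big(1-\eta\,\frac{k-m}{N}\Big),\qquad \sigma_k=(b_k-\lambda)_+ .$$

A closing cut will return the iterate to $x^*$. The ordinary cuts will be deep enough for the error bound, but too weak to prevent the next departure from $x^*$. Write $x_n=(1+h_n,-\tau_n,\zeta^n)$.

**Conclusion 4.1.** *Let $n\ge1$. Then $h_n\ge0$ and $\|x_n-x^*\|\le1$. We have $\zeta_i^n=(\tau_n-\sigma_ih_n)_+$ for ordinary $i<n$, and $\zeta_i^n=0$ for all other $i$. If $x_n\ne x^*$, then*
$$\rho_n\tau_n>h_n\ge0 . \tag{4.3}$$
*Finally, $x_1\ne x^*$.*

**Proof.** The cut $L_0$ gives $h_n\ge0$. The formula for $\zeta^n$ holds because $g_n$ is strictly increasing in each $|\zeta_i|$.

Suppose that $r=\|x_n-x^*\|>1$. The point $v=x^*+(x_n-x^*)/r$ belongs to $P_n$, and $\|v\|<\|x_n\|$ because $h_n\ge0$. Also $f(x_n)-f(v)=(1-1/r)(r-\tau_n)\ge0$. This contradicts minimality.

For every $v$ we have $g_n(v)\ge1+2h+2\rho_nt$. If $x_n\ne x^*$, then $g_n(x_n)<g_n(x^*)=1$, which gives (4.3).

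For small $\tau>0$, the point $(1,-\tau,0)\in P_1$ has $g_1$-value $(1+\tau^q)^{2/q}-2\rho_1\tau<1$. Hence $x_1\ne x^*$. □

**Conclusion 4.2.** *Let $n$ be a closing step. Then $x_k=x^*$ for $n<k\le m$. There is a next closing step $k$, and it satisfies $m<k\le m+N$ and $h_k\ge\delta'/18$, where $\delta'=(1+\delta^q)^{2/q}-1$.*

**Proof.** We argue by induction over the closing steps. The indices $m$ of earlier closing steps are then smaller than $n$. So the coefficient of $h$ in each earlier closing cut is larger than $\varepsilon$.

For $k>n$, the cut $L_n$ gives
$$\tau_k\le\varepsilon h_k . \tag{4.4}$$
If $k\le m$, then $\rho_k\varepsilon\le1$, and (4.3) forces $x_k=x^*$.

Let $m<k\le m+N$, with no closing step strictly between $n$ and $k$. With $b_k$ given by the formula above, define
$$d_k=(1,-b_k,\xi),$$
where $\xi_i=(b_k-\sigma_i)_+$ for ordinary $i<k$, and $\xi_i=0$ otherwise. Then $x^*+d_k\in P_k$. We have $\xi_i\le\varepsilon$ for $i<n$. For ordinary $i>m$ we have $\xi_i\le\lambda$, because $\sigma_i\ge b_i-\lambda\ge b_k-\lambda$. Therefore
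$$\|d_k\|^q\le1+(n+1)\varepsilon^q+N\lambda^q\le4,$$
so $\|d_k\|\le2$.

Suppose that none of the steps $n+1,\dots,m+N$ is closing, and take $k=m+N$. Then $\|x_k-x^*\|<\delta$, so $f(v)=t$ near $x_k$. Since $P_k$ is a convex cone with vertex $x^*$, it contains $x_k+rd_k$ for all $r\ge0$. Minimality and (4.1) give
$$\langle d_k,Jx_k\rangle\ge\rho_kb_k\ge(1+3\eta)(1-\eta)\ge1+\eta .$$
But $\langle d_k,Jx^*\rangle=1$, so (4.2) gives $\langle d_k,Jx_k\rangle<1+\eta$. This contradiction shows that the next closing step $k$ exists and satisfies $m<k\le m+N$.

For this $k$, put $\omega=\rho_k\varepsilon$. Since $h_k\ge0$, we have $\|x_k\|^q\ge1+\|x_k-x^*\|^q\ge1+\delta^q$. With (4.4), this gives
$$g_k(x_k)\ge1+\delta'-2\omega h_k .$$
On the other hand, $b_k\ge2\varepsilon/3$ and $\|d_k/2\|\le1$, so
$$g_k(x_k)\le\min\{g_k(x^*),\,g_k(x^*+d_k/2)\}\le\min\{1,\ 4-2\omega/3\}.$$
If $\omega\le9$, the first bound gives $h_k\ge\delta'/18$. If $\omega\ge9$, the second gives $h_k\ge1/3-3/(2\omega)\ge1/6\ge\delta'/18$. □

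**Conclusion 4.3.** *At every step $k\ge1$ that is not idle,*
$$L_k(x_k)\le-\tfrac34\,\tau_k^{1/\theta}<0 .$$

**Proof.** By Conclusion 4.1, $0<\tau_k\le1$. At a closing step, (4.3) and the choice of the new $\varepsilon$ give $\varepsilon h_k\le\varepsilon\rho_k\tau_k\le\tau_k/4$, which suffices.

Let $k$ be ordinary, and let $n$ be the preceding closing step. Then $m<k<m+N$. We claim that
$$\tau_k\ge b_kh_k . \tag{4.5}$$
Suppose not. Then all closing cuts made so far hold strictly at $x_k$. For small $r>0$, form $v(r)$ from $x_k$ by replacing $\tau_k$ with $\tau_k+r$, and replacing $\zeta_i^k$ with $(\tau_k+r-\sigma_ih_k)_+$ for each ordinary $i<k$. This point lies in $P_k$ and within distance $1$ of $x^*$. Thus
$$\frac12\frac{d}{dr}g_k(v(r))\Big|_{r=0+}=\|x_k\|^{2-q}\Big(\tau_k^{q-1}+\sum_i(\zeta_i^k)^{q-1}\Big)-\rho_k . \tag{4.6}$$

Here $\|x_k\|^{2-q}\le1$. The term $\tau_k^{q-1}$ and the terms with $i<n$ contribute at most $n+1\le\rho_m/2$. For ordinary $i$ with $m<i<k$,
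$$\zeta_i^k\le(b_k-\sigma_i)_+h_k\le\delta\big(\lambda-\eta\varepsilon(k-i)/N\big)_+ .$$
At most $\lambda N/(\eta\varepsilon)$ of these terms are nonzero. They therefore contribute at most
$$(\delta\lambda)^{q-1}\frac{\lambda N}{\eta\varepsilon}\le\frac{2\delta\rho_m}{\eta}\le\frac{\rho_m}{4}.$$
Since $\rho_k\ge\rho_m$, the derivative (4.6) is negative. This contradicts minimality and proves (4.5).

As $\zeta_k^k=0$, we have $-L_k(x_k)=\tau_k-\sigma_kh_k$. If $\sigma_k=0$, this equals $\tau_k\ge\tau_k^{1/\theta}$. Otherwise $\sigma_k=b_k-\lambda$. Then (4.5), $h_k\le1$ and (4.4) give
$$\tau_k-\sigma_kh_k\ge\lambda h_k\ge(\varepsilon h_k)^{1/\theta}\ge\tau_k^{1/\theta}. \qquad\square$$

Now put
$$C=\{v:\|v\|\le4\},\qquad \Gamma=\{v\in C:h\ge0,\ t\ge0,\ \zeta_i\ge0\text{ for all }i\}.$$
Then $\min_\Gamma f=0$ and $\Pi_\Sigma x_0=x^*$. Every $L_n$ is nonnegative on $\Gamma$.

**Conclusion 4.4.** *There is a relatively nonexpansive mapping $S:C\to C$ with $F(S)=\Gamma$ and*
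$$\operatorname{dist}(x,\Gamma)\le8\|x-Sx\|^\theta\qquad\forall x\in C, \tag{4.7}$$
*for which (3.1) generates $\{x_n\}$. Assertions* (i) *and* (ii) *of Theorem 3.2 hold for this problem.*

**Proof.** Let $\mathcal N$ consist of $0$ and all steps that are not idle. For $n\in\mathcal N$ we have $L_n(x_n)<0$. Lemma 2.6 provides $z_n$ and $\nu_n>0$ such that
$$\phi(v,x_n)-\phi(v,z_n)=2\nu_nL_n(v)\qquad\forall v\in E. \tag{4.8}$$
Since $\|x_n\|\le2$, we get $\phi(x^*,z_n)=\phi(x^*,x_n)\le9$. Hence $z_n\in C$.

The points $x_n$ with $n\in\mathcal N$ lie outside $\Gamma$. They are distinct, because $L_n(x_k)\ge0$ for $k>n$. Define
$$Sx_n=z_n\quad(n\in\mathcal N),\qquad Sx=\Pi_\Gamma x\quad\text{for all other }x\in C.$$
Then $F(S)=\Gamma$, and $S$ is relatively quasi-nonexpansive by (4.8) and Lemma 2.2.

We check (4.7). Where $Sx=\Pi_\Gamma x$, it follows from $\operatorname{dist}(x,\Gamma)\le\|x-Sx\|\le8$. At $x_0$, the distance is $1$ and $\|x_0-z_0\|\ge1$. For $n\in\mathcal N$ with $n\ge1$, replacing the $t$-coordinate of $x_n$ by zero gives a point of $\Gamma$, so $\operatorname{dist}(x_n,\Gamma)\le\tau_n$. The linear part of $L_n$ has norm at most $3$. Lemma 2.6 and Conclusion 4.3 therefore give $\|x_n-z_n\|\ge\tau_n^{1/\theta}/4$. This proves (4.7).

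Since $\operatorname{dist}(\cdot,\Gamma)$ is weakly lower semicontinuous, (4.7) also shows that $S$ is relatively nonexpansive.

By (4.8) and induction, algorithm (3.1) produces the sets $C\cap P_n$ and the points $x_n$. At an idle step it makes no cut, since $Sx^*=x^*$. By Conclusion 4.2, each of the relations $h_n=0$ and $h_n\ge\delta'/18$ holds infinitely often. This proves (i). At every closing step $n>1$, (4.3) gives
$$\rho_nf(x_n)=-\rho_n\tau_n<-\delta'/18,$$
which proves (ii). □

**Conclusion 4.5.** *If $q=2$ and $\theta=1$, the same iterates are generated by a nonexpansive retraction of $C$ onto $\Gamma$.*

**Proof.** Each $z_n$, $n\in\mathcal N$, is now a reflection of $x_n$, and we check that it belongs to $\Gamma$. We have $z_0=2x^*$. At an ordinary step, $\lambda=\varepsilon$ and so $\sigma_n=0$. The reflection changes only $(t,\zeta_n)$, from $(-\tau_n,0)$ to $(0,\tau_n)$. At a closing step, the reflection increases $h$, preserves $\zeta$, and changes $t$ to
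$$-\tau_n+\frac{2(\tau_n-\varepsilon h_n)}{1+\varepsilon^2}\ge-\tau_n+\frac{3\tau_n}{2(1+\varepsilon^2)}>0 .$$

For $n<k$ in $\mathcal N$, it follows from (4.8) that
$$\|z_n-z_k\|\le\|z_n-x_k\|\le\|x_n-x_k\| .$$
The first inequality uses $L_k(z_n)\ge0$, and the second uses $L_n(x_k)\ge0$. Also $\|z_n-w\|\le\|x_n-w\|$ for $w\in\Gamma$. Thus $S$ is nonexpansive on $\Gamma\cup\{x_n:n\in\mathcal N\}$.

By the Kirszbraun–Valentine theorem [18], a nonexpansive mapping from a subset of a Hilbert space into that space extends nonexpansively to the whole space. Compose such an extension with the metric projection onto $\Gamma$. The result is a nonexpansive retraction onto $\Gamma$ that agrees with $S$ at every iterate. Every retraction onto $\Gamma$ satisfies an error bound of order one. □

This completes the proof of Theorem 3.2. For $\theta<1$, we do not know whether $(B_s)$ remains necessary when only nonexpansive mappings are allowed.

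**Example 3.** Assume the setting of Theorem 3.4. We use functions of the form
$$\psi=\sup_ic_i\operatorname{dist}(\cdot,D_i)^2,\qquad 0<c_i\le1,$$
where $C\supset D_1\supset D_2\supset\cdots$ is a finite or infinite list of nonempty compact convex sets. Put $D=\bigcap_iD_i\ne\emptyset$. The function $\psi$ is convex, vanishes exactly on $D$, and satisfies $0\le\psi\le\operatorname{dist}(\cdot,D)^2$. For $T=\partial\psi$ it follows that $\Gamma=D$, and that $Tv=\{0\}$ for $v\in D$.

**Conclusion 4.6.** *Suppose that the list is finite and that finitely many queries $(r,a)$ have been answered, all with $a\notin D$. Any nonempty compact convex subset of $D$ can be appended to the list, with a suitable coefficient, without changing the answers or the values of $\psi$ at them. The answers also remain valid after infinitely many such additions.*

**Proof.** If $J_ra\in D$, then $a=J_ra$, because $T$ vanishes on $D$. Hence $\psi$ is positive at all the answers. A sufficiently small new coefficient leaves these finitely many values unchanged.

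The answer $J_ra$ is the unique minimizer of $\psi+\|\cdot-a\|^2/(2r)$. It remains so when $\psi$ is replaced by any larger function with the same value at $J_ra$. This applies to each addition, and also to the final supremum. □

**Conclusion 4.7.** *Every deterministic resolvent method fails to converge to a point of $\Sigma$ for some function $\psi$ of this form.*

**Proof.** For $j\ge1$, put
$$Q_j=\{(v_1,v_2):|v_1|\le1,\ \ 1-4^{-j}\big(2+(-1)^jv_1\big)\le v_2\le1\}.$$
Then $Q_{j+1}\subset Q_j$, and the unique minimizer of $v_2$ on $Q_j$ has $v_1=(-1)^j$.

We run the method in phases while maintaining a nondegenerate compact interval $I$, initially $[0,1]$. Phase $j$ begins by appending $Q_j\times I$ to the list. Before answering a query $(r,a)$, we shrink $I$ to a nondegenerate compact interval that omits the third coordinate of $a$, and append the new set $Q_j\times I$. We then answer using the current $\psi$. All coefficients are chosen by Conclusion 4.6. The phase ends when the method outputs a point whose first coordinate is within $1/2$ of $(-1)^j$.

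Let $\psi$ correspond to the final list. By Conclusion 4.6, the method makes exactly this run for $T=\partial\psi$.

If some phase $j$ never ends, then $\Gamma=Q_j\times I_\infty$ for a nonempty interval $I_\infty$, possibly a single point. Every point of $\Sigma$ has first coordinate $(-1)^j$, so the outputs eventually stay at distance at least $1/2$ from $\Sigma$.

If all phases end, then the first coordinate of the outputs is at least $1/2$ infinitely often and at most $-1/2$ infinitely often. The outputs therefore do not converge. □

This proves Theorem 3.4.

## References

[1] J. Zhang, Y. Su, Q. Cheng, The approximation of common element for maximal monotone operator, generalized mixed equilibrium problem and fixed point problem, J. Egyptian Math. Soc. 23 (2015) 326–333.

[2] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003) 372–379.

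[3] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

[4] S. Matsushita, W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, J. Approx. Theory 134 (2005) 257–266.

[5] K.Q. Wu, N.J. Huang, The generalised f-projection operator with an application, Bull. Aust. Math. Soc. 73 (2006) 307–317.

[6] X. Li, N. Huang, D. O'Regan, Strong convergence theorems for relatively nonexpansive mappings in Banach spaces with applications, Comput. Math. Appl. 60 (2010) 1322–1331.

[7] L.C. Ceng, S.M. Guu, H.Y. Hu, J.C. Yao, Hybrid shrinking projection method for a generalized equilibrium problem, a maximal monotone operator and a countable family of relatively nonexpansive mappings, Comput. Math. Appl. 61 (2011) 2468–2479.

[8] P.L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, SIAM J. Control Optim. 38 (2000) 538–565.

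[9] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005) 555–572.

[10] M.V. Solodov, A bundle method for a class of bilevel nonsmooth convex minimization problems, SIAM J. Optim. 18 (2007) 242–259.

[11] H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010) 1315–1344.

[12] N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation, Cambridge University Press, 1987.

[13] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, Advances in Neural Information Processing Systems 37 (2024).

[14] K.C. Kiwiel, Efficiency of proximal bundle methods, J. Optim. Theory Appl. 104 (2000) 589–603.

[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

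[16] Ya.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 15–50.

[17] J.M. Borwein, G. Li, M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, SIAM J. Optim. 27 (2017) 1–33.

[18] F.A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945) 83–93.
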